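# The Beampattern Controls Multi-Source Matrix Completion with Sparse Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one source and one noisy snapshot, the angular error of low-rank Toeplitz completion can be read off the beampattern of the array. We prove a corresponding inequality for many sources. It holds for every $P$-sensor geometry of polynomial aperture, for nearly $\sqrt P$ sources of distinct strengths, and for all but a vanishing fraction of source directions. In particular, nested arrays keep their $1/P^2$ accuracy. We also find a sharp side lobe condition for the convex relaxation. If the side lobes stay below a fixed fraction $\gamma<1/2$ of the main lobe, then trace minimization stably recovers polynomially many sources in typical directions, whatever their amplitudes. For every $\gamma>1/2$ there are arrays on which no estimator does so.

## 1. Introduction

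A sparse array spans a large aperture with few sensors, and matrix completion can fill in the missing measurements from a single snapshot. Rajamäki, Hücümenoğlu, Sarangi and Pal [1] identified the feature of the geometry that limits the accuracy of this procedure. For one source at signal-to-noise ratio (SNR) $\rho$, they showed that the angular error $\Delta$ and the beampattern $|H|$ satisfy
$$\frac1P|H(\Delta)|\ge 1-\frac{4}{P\rho}.\tag{1}$$
They predicted that the beampattern would remain important for $K>1$ sources and left that case open. Their analysis concerns rank minimization, while their experiments use trace minimization.

The difficulty with several sources is that their side lobes can add up and imitate another source. Earlier guarantees avoid this in different ways. Some concern noiseless identifiability [2–4], and others use randomly placed sensors [5, 6]. For a fixed array and directions on a grid, coherence arguments need a side lobe level below $1/(2K-1)$ [7]. For random supports and signs, a level of order $1/\log N$ suffices, where $N$ is the grid size [8]. The latter result allows more sources than ours, but it requires vanishing side lobes. Nested and coprime arrays [9, 10] have side lobes of at least roughly half the main lobe, however many sensors they have.

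We show that high side lobes almost never combine harmfully. Theorem 1 extends (1) to $K$ sources with no assumption on the side lobes. Theorem 2 treats the convex relaxation under any fixed side lobe level below $1/2$, that is, about $-6$ dB. Theorem 3 shows that this level is the exact threshold. The results are asymptotic in $P$, and they allow off-grid directions, complex amplitudes and adversarial bounded noise.

The proofs split the array into weighted subarrays, on each of which no steering vector correlates with two sources. This idea builds on Hosseini and Lovett [11], who proved that a polynomially large subset of a finite abelian group has a large subset whose large spectrum has a small sumset. We need a stronger, analytic form of that statement, and we obtain it from an extremal problem. The proof of Theorem 2 also uses the interpolation method of [12, 13].

*Notation:* The circle $\mathbb T=\mathbb R/2\mathbb Z$ carries its uniform probability measure, and $|\omega|$ is the wrap-around distance to $0$. We write $\chi_\omega(d)=e^{j\pi d\omega}$. For a probability weight $w$ on the sensors, $\langle g,g'\rangle_w=\sum_d w(d)g(d)\overline{g'(d)}$ and $h_w(\omega)=\langle\chi_\omega,1\rangle_w$. The subscript is omitted for the uniform weight. A measure $\nu$ on $\mathbb T$ has total variation $\|\nu\|$ and array response $\hat\nu=\int\chi_\phi\,d\nu(\phi)$.

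## 2. Signal model

Let $\mathbb D\subseteq\{0,\dots,N-1\}$ consist of $P$ sensor positions, with $0\in\mathbb D$. Put $H(\omega)=\sum_{d\in\mathbb D}\chi_\omega(d)$, so that $h=H/P$. Sources with directions $\omega_k=\sin\theta_k$ and nonzero complex amplitudes $\alpha_k$ produce the snapshot
$$\boldsymbol y=\sum_{k=1}^K\alpha_k\chi_{\omega_k}+\boldsymbol n\quad\text{on }\mathbb D,\qquad\|\boldsymbol n\|_2\le\epsilon .$$
Let $a=\min_k|\alpha_k|$. For positive sources, consider completion of the Hermitian Toeplitz matrix $\mathcal T(\boldsymbol t)$ with first column $\boldsymbol t\in\mathbb C^N$:
$$\min\ \operatorname{rank}\mathcal T(\boldsymbol t)\quad\text{s.t.}\quad\|\boldsymbol y-\boldsymbol t_{\mathbb D}\|_2\le\epsilon,\quad|y_0-t_0|\le\epsilon_0,\quad\mathcal T(\boldsymbol t)\succeq0.\tag{P1}$$
Here $\epsilon_0$ bounds the noise at sensor $0$. Taking $\epsilon_0=\epsilon$ gives the problem in [1]. We also consider the convex problem
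$$\min\ \|\nu\|\quad\text{s.t.}\quad\|\boldsymbol y-\hat\nu\|_2\le\epsilon.\tag{P2}$$
Over positive measures, (P2) is trace minimization. Over complex measures, it is atomic norm minimization. Call $\nu$ *admissible* if $\|\boldsymbol y-\hat\nu\|_2\le\epsilon$ and $\|\nu\|\le\|\alpha\|_1+a$.

**Proposition 1 (Admissible solutions).** *If the sources are positive, $K<N$ and $\epsilon_0\le a/2$, then every solution of (P1) is the response of an admissible measure with at most $K$ atoms. For arbitrary sources, every solution of (P2) has $\|\nu\|\le\|\alpha\|_1$. This remains true if (P2) is restricted to measures with at most $K$ atoms.*

*Proof.* The true scene is feasible in each problem, which proves the claims about (P2). It also shows that a solution of (P1) has rank at most $K$. By Carathéodory's theorem, that solution is the moment matrix of a positive measure with at most $K$ atoms. The mass of this measure is $t_0\le\|\alpha\|_1+2\epsilon_0$. ∎

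Throughout, fix $A\ge1$ and $0<\kappa<1/3$, and assume $N\le P^A$. The array has *side lobe level at most $\gamma$* if
$$|h(\omega)|\le\gamma\quad\text{whenever }|\omega|>A/N.$$
Positive constants $c,C$ and all $o(1)$ terms depend only on $A,\kappa,\gamma$ and on fixed auxiliary parameters $\eta,\tau$. We take $P$ sufficiently large in terms of these.

A statement holds *for typical directions* if it holds on a set of $(\omega_1,\dots,\omega_K)\in\mathbb T^K$ of measure at least $1-P^{-\kappa/4}$, simultaneously for all permitted amplitudes and noise vectors. Section 6 shows that some directions must be excluded. The question is therefore: *for typical directions, does the single-source beampattern determine the accuracy for every source?*

## 3. Beampatterns of weighted subarrays

Fix $0<\eta<1$. For a weight $w$, define
$$\mathcal G_w=\bigcup_{\delta:\ |h_w(\delta)|\ge\eta}\operatorname{span}\{1,\chi_\delta\}.$$
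These are the residuals left when a source is moved onto one of its own high lobes. The next lemma finds a weight under which all such residuals become nearly orthogonal once they are steered in different typical directions.

**Lemma 1.** *For every nonempty $B\subseteq\mathbb D$ there are a probability weight $w\le C/|B|$ on $B$ and an even function $X\ge0$ with $\int X^2\le CP^{\kappa/4}/|B|$, such that*
$$|\langle\chi_\omega g,g'\rangle_w|\le X(\omega)\|g\|_w\|g'\|_w\qquad(\omega\in\mathbb T,\ g,g'\in\mathcal G_w).\tag{2}$$

*Proof.* Put $L=8/\eta$ and define $p$ by $L^{4p}=P^{\kappa/4}$. Then $p$ is a constant multiple of $\log P$, and $p\ge4$. Choose a constant integer $m\ge2$ with $(1-\eta^2/4)^{(p-1)(m-1)}\le1/P$, and let $q=2m/(2m-1)$. Write $\mathbb E_B$ for the average over $B$. Set
$$\mathcal Ff(u)=\mathbb E_B[f\bar\chi_u],\qquad\psi^\vee=\int\psi(u)\chi_u\,du .$$

*Step 1: the weight.* Let $f$ maximize $\|\mathcal Ff\|_p$ subject to $\mathbb E_B|f|^q=1$, and call the maximum $\lambda$. Since $|\mathcal F1(u)|\ge1/2$ for $|u|\le1/(3N)$, we have $\lambda\ge\frac12(3N)^{-1/p}\ge c$. Set
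$$F=\mathcal Ff/\lambda,\qquad\psi=|F|^{p-2}F/\lambda .$$
Then $\|F\|_p=1$ and $\|\psi\|_1\le C$. The first-order condition at the maximizer is $\psi^\vee=|f|^{q-2}f$ on $B$. Hence
$$w=|f|^q/|B|=|\psi^\vee|^{2m}/|B|$$
is a probability weight on $B$, bounded by $C/|B|$. Applying the definition of $\lambda$ to $f\cdot(x+x'\chi_\delta)$, and using $q<2$, gives
$$\|xF+x'F(\cdot-\delta)\|_p\le\|x+x'\chi_\delta\|_w\qquad(x,x'\in\mathbb C,\ \delta\in\mathbb T).\tag{3}$$

*Step 2: a small exceptional set.* Fix $\delta$ with $|h_w(\delta)|\ge\eta$. Let $z=h_w(\delta)/|h_w(\delta)|$ and $g=\chi_\delta-z$. By (3), the function
$$G(u)=|F(u-\delta)-zF(u)|+|F(u+\delta)-\bar zF(u)|$$
satisfies $\|G\|_p\le2\|g\|_w$. Define
$$E=\{u:|F(u+\delta)|<\tfrac\eta4|F(u)|\},\qquad\psi_1=\psi1_E,\qquad\psi_0=\psi-\psi_1 .$$
We have $\|1-\eta z\chi_{-\delta}\|_w^2\le1-\eta^2\le(1-\eta^2/4)^4$. On $E$ we have $|F-\eta zF(\cdot+\delta)|\ge(1-\eta^2/4)|F|$. Thus (3) gives $\int_E|F|^p\le(1-\eta^2/4)^p$, and so $\|\psi_1\|_1\le C(1-\eta^2/4)^{p-1}$.

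Also $G\ge\frac34|F|$ on $E$, so $\|\psi_1\|_1\le C\int|F|^{p-2}G\le C\|g\|_w$. Using the first estimate $m-1$ times and the second once,
$$\|\psi_1\|_1^m\le C\|g\|_w/P.\tag{4}$$

*Step 3: a common majorant.* Let $\xi=\psi_0(\cdot-\delta)-z\psi_0$, so that $\xi^\vee=g\psi_0^\vee$. We claim that
$$|\xi|\le L^p|F|^{p-2}G/\lambda .$$
The definition of $E$ gives $|\psi_0(u-\delta)|\le(4/\eta)^{p-1}|\psi(u)|$ for every $u$. This proves the claim where $G(u)\ge|F(u)|/2$. Elsewhere, $|F(u\pm\delta)|$ lies between $|F(u)|/2$ and $3|F(u)|/2$, so neither $u$ nor $u-\delta$ is in $E$. The claim then follows because $x\mapsto|x|^{p-2}x$ has Lipschitz constant $(p-1)R^{p-2}$ on the disc of radius $R$.

With the convention $0/0=0$, Hölder's inequality now gives
$$\int|\xi|^2/|\psi|\le CL^{2p}\int|F|^{p-3}G^2\le CL^{2p}\|g\|_w^2 .$$
Using convolution powers, put
$$\Psi=|\psi|^{*m},\qquad\theta=\xi*\sum_{i=0}^{m-1}\psi^{*i}*\psi_1^{*(m-1-i)},\qquad e=g\,(\psi_1^\vee)^m.$$
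By Cauchy–Schwarz, $|\theta|^2\le m^2\Psi\cdot\big((|\xi|^2/|\psi|)*|\psi|^{*(m-1)}\big)$. Factoring a difference of $m$th powers and using (4), we obtain
$$g\,(\psi^\vee)^m=\theta^\vee+e,\qquad\int|\theta|^2/\Psi\le CL^{2p}\|g\|_w^2,\qquad|e|\le C\|g\|_w/P.\tag{5}$$
The majorant $\Psi$ does not depend on $\delta$.

The constant function $1$ also has a representation (5), with $\theta=\psi^{*m}$ and $e=0$. Moreover,
$$\|x+x'g\|_w^2\ge|x'|^2(1-|h_w(\delta)|^2)\ge\tfrac12\|x'g\|_w^2 .$$
Hence both $|x|$ and $\|x'g\|_w$ are at most $3\|x+x'g\|_w$. By linearity, every member of $\mathcal G_w$ has a representation (5).

*Step 4: conclusion.* Represent $g,g'\in\mathcal G_w$ as in (5), and let $h_B(\omega)=\mathbb E_B\chi_\omega$. Since $\mathbb E_B|\theta^\vee+e|^2=\|g\|_w^2$,
$$\langle\chi_\omega g,g'\rangle_w=\iint\theta(u)\overline{\theta'(u')}\,h_B(\omega+u-u')\,du\,du'+O\big(\|g\|_w\|g'\|_w/P\big).$$
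Cauchy–Schwarz yields (2) with $X=C(L^{2p}X_0+1/P)$, where
$$X_0(\omega)^2=\iint\Psi(u)\Psi(u')|h_B(\omega+u-u')|^2\,du\,du'.$$
This function is even, and Parseval's identity gives $\int X_0^2=\|\Psi\|_1^2/|B|\le C/|B|$. ∎

Say that $\phi$ is *attached* to source $k$ under $w$ if $|h_w(\phi-\omega_k)|\ge\eta$. Taking $g=\chi_{\phi-\omega_k}$ and $g'=\chi_{\phi-\omega_l}$ in (2) shows that
$$X(\omega_k-\omega_l)<1\quad\Longrightarrow\quad\text{no }\phi\text{ is attached to both }k\text{ and }l.\tag{6}$$

**Lemma 2.** *Fix $0<\tau\le1/2$ and let $1\le n_0\le P$. There are $R\le C\log(2P/n_0)$ weights $w_i$ from Lemma 1, each arising from a set with $|B|>n_0$, and numbers $n_i>0$ with the following properties. The function $W=\sum_{i=1}^Rn_iw_i$ is at most $1$ everywhere, and is at least $1-\tau$ at all but at most $n_0$ sensors.*

*Proof.* Start with $W=0$ and let $B=\{d:1-W(d)\ge\tau\}$. While $|B|>n_0$, take the weight $w\le C_1/|B|$ of Lemma 1, add $(\tau|B|/C_1)w$ to $W$, and update $B$. This preserves $W\le1$. Each step multiplies $\sum_{d\in B}(1-W(d))$ by at most $1-\tau/C_1$. That sum starts at $P$ and exceeds $\tau n_0$ as long as the process continues. ∎

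We abbreviate the subscript $w_i$ to $i$.

**Lemma 3.** *Let $\omega_1,\dots,\omega_K$ be independent and uniform, with $K\le P$.*

*(a) If $X\ge0$ is even and $\xi>0$, then $\max_k\sum_{l\ne k}X(\omega_k-\omega_l)\le\xi$, except with probability at most $4K^2\xi^{-2}\int X^2$.*

*(b) Let $J=\lceil8(A+4)/\kappa\rceil$. Suppose $Y\ge0$ is $CN$-Lipschitz and $K\int Y\le P^{-\kappa/4}$. With probability at least $1-1/P$, the numbers $Y(\phi-\omega_k)$ other than the $J$ largest sum to $o(1)$, uniformly in $\phi$.*

*Proof.* (a) We may assume that the stated probability is below $1$. Given $\omega_k$, the sum then has mean at most $\xi/2$ and variance at most $K\int X^2$. Apply Chebyshev's inequality and sum over $k$.

(b) Fix $\phi$ and put $t=P^{-\kappa/8}$. The probability that more than $J$ terms exceed $t$ is at most $(K\int Y/t)^J\le t^J$. The variable $Z=\sum_k\min(Y(\phi-\omega_k)/t,1)$ satisfies $\mathbb Ee^Z\le\exp(2K\int Y/t)\le e^2$. Hence $Z\le J\log P$, except with probability $e^2P^{-J}$. Outside these two events, the sum in question is at most $tJ\log P$. Take a union bound over $NP^2$ equally spaced values of $\phi$. Passing to an arbitrary $\phi$ changes the sum by $O(K/P^2)$. ∎

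## 4. Beampattern and angular error of low-rank completion

Define the amplitude margin and the SNR by
$$\mu=\min\Big\{\frac a{\sqrt K},\ \min_{k\ne l}\big||\alpha_k|-|\alpha_l|\big|\Big\},\qquad\rho=\mu^2/\epsilon^2 .$$
For $K=1$, this is the SNR in (1).

**Theorem 1.** *Let $\mathbb D$ be any array with $N\le P^A$, and let $\Gamma\ge1$. The following holds for typical directions. Suppose that $\max_k|\alpha_k|\le\Gamma a$, that $\mu>0$, and that the right side of (7) is positive. Then every admissible measure with at most $K$ atoms has exactly $K$ atoms. If atoms and sources are paired in order of amplitude modulus, their wrap-around distances $\Delta_k$ satisfy*
$$\frac1P|H(\Delta_k)|\ \ge\ 1-\frac{1000}{P\rho}-\frac{K^2\Gamma}{P^{1-\kappa}},\qquad k=1,\dots,K.\tag{7}$$

*Proof.* Apply Lemma 2 with $\eta=1/(20J)$, $\tau=1/2$ and $n_0=K^2\Gamma P^\kappa/7$. Put $\xi=P^{-\kappa/8}\Gamma^{-1/2}$ and
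$$Y_i(\omega)=\sup\{|\langle\chi_\omega,g\rangle_i|:g\in\mathcal G_i,\ \|g\|_i=1\}.$$
This function is $\pi N$-Lipschitz, and $|h_i|\le Y_i\le\min(1,X_i)$. Also $\int X_i^2\le CP^{-3\kappa/4}/(K^2\Gamma)$. By Lemma 3, the following hold for all $i$, except with probability $O(P^{-\kappa/2}\log P)$:

(i) $\sum_{l\ne k}X_i(\omega_k-\omega_l)\le\xi$ for every $k$.

(ii) $\sum_kY_i(\phi-\omega_k)\le J+1$ for every $\phi$.

(iii) $\sum_k|h_i(\phi-\omega_k)|\le J\eta+o(1)\le1/10$ for every $\phi$ that is attached to no source under $w_i$.

Let $\nu$ have amplitudes $\beta_l$ at locations $\phi_l$. The residual $r=\hat\nu-\sum_k\alpha_k\chi_{\omega_k}$ satisfies $\|r\|_2\le2\epsilon$. Put $\sigma_i=\|r\|_i$, and call $i$ *quiet* if $\sigma_i\le\mu/4$.

*Step 1: under a quiet weight, each source has exactly one attached atom.* Fix a quiet $i$. Let $\mathcal L_k$ index the atoms attached to source $k$. These sets are disjoint by (6). Let $U$ be the sum of $|\beta_l|$ over the unattached atoms.

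For $l\in\mathcal L_k$, write $\chi_{\phi_l-\omega_k}=c_l+v_l$, where $c_l=h_i(\phi_l-\omega_k)$. Then $v_l\in\mathcal G_i$ is orthogonal to $1$, and $\|v_l\|_i^2\le2(1-|c_l|)$. Define
$$x_k=\sum_{l\in\mathcal L_k}\beta_lc_l-\alpha_k,\qquad g_k=x_k+\sum_{l\in\mathcal L_k}\beta_lv_l,$$
$$Z=\sum_k|x_k|,\qquad V=Z+\sum_k\sum_{l\in\mathcal L_k}|\beta_l|\|v_l\|_i .$$
Thus $r$ is $\sum_k\chi_{\omega_k}g_k$ plus the response of the unattached atoms.

Take any unit vectors $z_k\in\mathcal G_i$. By (2) and (i), the Gram matrix of the vectors $\chi_{\omega_k}z_k$ has eigenvalues in $[1-\xi,1+\xi]$. Testing $r$ against these vectors gives
$$\sum_k|\langle g_k,z_k\rangle_i|\le2\sqrt K\sigma_i+\xi V+U\sup_{\phi\text{ unattached}}\sum_k|\langle\chi_{\phi-\omega_k},z_k\rangle_i| .$$
First take $z_k=1$ and use (iii). Then take $z_k$ proportional to $g_k$ whenever $|\mathcal L_k|=1$ and $\|g_k\|_i>0$, and use (ii). This yields
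$$Z\le2\sqrt K\sigma_i+\xi V+U/10,\tag{8}$$
$$\sum_{|\mathcal L_k|=1}\|g_k\|_i\le2\sqrt K\sigma_i+\xi V+(J+1)U.\tag{9}$$

Suppose that $n\ge1$ of the sets $\mathcal L_k$ are empty. Then $Z\ge na$. We have $|\alpha_k|\le|x_k|+\sum_{\mathcal L_k}|\beta_l||c_l|$ for every $k$, so admissibility gives
$$U+\sum_k\sum_{l\in\mathcal L_k}|\beta_l|(1-|c_l|)\le Z+a\le2Z.\tag{10}$$
Because there are at most $K$ atoms, at most $n$ sources have $|\mathcal L_k|\ge2$. Every other source has attached mass at least $|\alpha_k|-|x_k|$. The mass attached to the former sources is therefore at most $n\Gamma a+a+Z\le3\Gamma Z$. By Cauchy–Schwarz and (10), their atoms contribute at most $4\sqrt\Gamma Z$ to $V-Z$.

If $\mathcal L_k=\{l\}$, then $|\beta_l|\|v_l\|_i\le\|g_k\|_i$. Hence (9) and (10) give
$$V\le(2J+3+4\sqrt\Gamma)Z+2\sqrt K\sigma_i+\xi V .$$
It follows that $\xi V=o(1)(Z+\sqrt K\sigma_i)$. Now (8) and (10) imply $Z\le3\sqrt K\sigma_i<a$, a contradiction. So no $\mathcal L_k$ is empty, and attachment is a bijection between sources and atoms.

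*Step 2: all quiet weights give the same bijection.* For quiet $i$ we now have $r=\sum_k\chi_{\omega_k}g_k$ with $g_k\in\mathcal G_i$. The Gram matrix bound gives
$$\sum_k\|g_k\|_i^2\le2\sigma_i^2<\mu^2/4 .\tag{11}$$
If atom $l$ is attached to source $k$, then $\big||\beta_l|-|\alpha_k|\big|\le\|g_k\|_i<\mu/2$. The bijection therefore preserves the order of the moduli. Relabel the atoms accordingly, so that $g_k=\beta_k\chi_{\phi_k-\omega_k}-\alpha_k$ for every quiet $i$. Note that $|g_k|\le\frac52|\alpha_k|$.

*Step 3: reassembling the array.* Since $\sum_{i\ge1}n_i\sigma_i^2\le4\epsilon^2$, the $n_i$ of the non-quiet weights sum to at most $64/\rho$. On the other hand, $\sum_{i\ge1}n_i\ge(P-n_0)/2>64/\rho$. Thus a quiet weight exists. Using $W\ge1/2$ outside $n_0$ sensors, together with (11),
$$\|g_k\|_2^2\le2\sum_{i\ge1}n_i\|g_k\|_i^2+7|\alpha_k|^2n_0\le16\epsilon^2+|\alpha_k|^2\Big(\frac{800}\rho+7n_0\Big).$$
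Minimizing over $\beta_k$ gives the lower bound
$$\|g_k\|_2^2\ge|\alpha_k|^2P\big(1-|h(\Delta_k)|^2\big)\ge|\alpha_k|^2\big(P-|H(\Delta_k)|\big).\tag{12}$$
As $\epsilon^2\le|\alpha_k|^2/\rho$, these two bounds prove (7). ∎

Once the right side of (7) clears the side lobes, every error lies in the main lobe. We can then remove the last term of (7) and recover the constant $4$ of (1). Put $s(d)=d/N$ and define
$$\|g\|_*=\inf\Big\{\sum_{n\ge0}2^n|c_n|:\ g=\sum_{n\ge0}c_ns^n\text{ on }\mathbb D\Big\}.$$
This norm dominates the supremum norm. For real $|\delta|\le A/N$, the exponential series gives
$$\|\chi_\delta-1\|_*\le CN|\delta|,\qquad\|\chi_\delta-1-j\pi N\delta s\|_*\le C(N\delta)^2.\tag{13}$$

**Lemma 4.** *(a) If the side lobe level is at most $\gamma<1$, then $1-|h(\delta)|\ge c(N\delta)^2$ for $|\delta|\le A/N$.*

*(b) There is a function $X_*$ such that $|\langle\chi_\omega g,g'\rangle|\le X_*(\omega)\|g\|_*\|g'\|_*$ for all $g,g'$. If $K\le P^{1/2-\kappa}$, then, except with probability $O(P^{-\kappa})$,*
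$$\max_k\sum_{l\ne k}X_*(\omega_k-\omega_l)=o(1),\qquad\sup_\phi\sum_kX_*(\phi-\omega_k)\le C.$$

*Proof.* (a) We have $2(1-|h(\delta)|)=\min_{|z|=1}\|\chi_\delta-z\|^2$ and $\|\chi_{n\delta}-z^n\|\le n\|\chi_\delta-z\|$. For $\delta\neq0$, choose $n$ with $A/N<n|\delta|\le2A/N$. Then $1-\gamma\le n^2(1-|h(\delta)|)$.

(b) Take $X_*(\omega)=\sum_n2^{-n}|\langle\chi_\omega s^n,1\rangle|$ and expand $g\bar g'$ in powers of $s$. The function $X_*$ is even, bounded by $2$ and $2\pi N$-Lipschitz. By Parseval's identity, $\int X_*^2\le4/P$. Apply Lemma 3 with $\xi=P^{-\kappa/2}$. ∎

**Corollary 1.** *In Theorem 1, suppose that the side lobe level is at most $\gamma<1$, that $K^2\Gamma\le P^{1-2\kappa}$, and that $P\rho\ge2000/(1-\gamma)$. Then, for typical directions, $\Delta_k\le A/N$ for all $k$, and*
$$\sum_k|\alpha_k|^2\Big(1-\frac{|H(\Delta_k)|^2}{P^2}\Big)\le(4+o(1))\frac{\epsilon^2}P.\tag{14}$$
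*In particular, $\Delta_k\le C\epsilon/(|\alpha_k|N\sqrt P)$.*

*Proof.* The right side of (7) exceeds $\gamma$, so $\Delta_k\le A/N$. Write $g_k=(\beta_k-\alpha_k)+\beta_k(\chi_{\phi_k-\omega_k}-1)$. Since $\|g_k\|^2\ge|\beta_k|^2(1-|h(\Delta_k)|^2)$, Lemma 4(a) gives $|\beta_k|N\Delta_k\le C\|g_k\|$. By (13), the second term of $g_k$ has $*$-norm at most $C\|g_k\|$. The triangle inequality gives the same bound for the constant term.

Thus $\|g_k\|_*\le C\|g_k\|$, and Lemma 4(b) yields
$$(1-o(1))\sum_k\|g_k\|^2\le\|r\|^2\le4\epsilon^2/P.$$
Now use (12) and Lemma 4(a). ∎

Consider the nested array with $P=2M$ sensors and $N=M(M+1)$. The proof of Theorem 1 in [1] shows that $|h(\omega)|<0.84$ for $|\omega|\ge2/N$. Corollary 1 with $A=2$ therefore gives $\Delta_k\le8/P^2$ for every source when $\rho\ge12500/P$. For bounded $\Gamma$, the single-source error bound of [1] thus extends to $P^{1/2-o(1)}$ sources in typical directions.

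## 5. Side lobe level and the convex relaxation

We now drop the rank constraint and all assumptions on the amplitudes. Let $I_k=[\omega_k-A/N,\omega_k+A/N]$ be the main lobe around source $k$.

**Theorem 2.** *Suppose that the side lobe level is at most $\gamma$, and that either*
$$\gamma<1/2\ \text{ and }\ K\le P^{1/3-\kappa},\qquad\text{or}\qquad\gamma<1/3\ \text{ and }\ K\le P^{1/2-\kappa}.$$
*For typical directions, the $I_k$ are disjoint and the following holds for all amplitudes. Every $\nu$ with $\|\boldsymbol y-\hat\nu\|_2\le\epsilon$ and $\|\nu\|\le\|\alpha\|_1$, and hence every solution of (P2), satisfies*
$$|\nu|\Big(\mathbb T\setminus\bigcup_kI_k\Big)+\sum_k\bigg(|\nu(I_k)-\alpha_k|+N\Big|\int_{I_k}(\phi-\omega_k)\,d\nu\Big|+N^2\int_{I_k}(\phi-\omega_k)^2\,d|\nu|\bigg)\le C\epsilon\sqrt{\frac KP}.\tag{15}$$

*Proof.* The lobes are disjoint except with probability $O(K^2/N)$. Let $m=2$ in the first case and $m=3$ in the second. The main task is to show that, except with probability $O(P^{-\kappa})$,
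$$\sum_k|h(\phi-\omega_k)|\le1-c\qquad\text{for all }\phi\notin\textstyle\bigcup_kI_k.\tag{16}$$

*Step 1: reduction to a few sources.* Put $\gamma'=(\gamma+1/m)/2$, and choose $\eta=\tau$ with $6J\eta<1-\sqrt{m\gamma'}$. Apply Lemma 2 with $n_0=\tau P$. This gives $R\le C$ weights $w_i\le C/P$. With $p_i=n_i/P$, we have $\sum_ip_i\le1$ and $|h-\sum_ip_ih_i|\le2\eta$.

By Lemma 3(a) and (6), we may assume that under each weight every $\phi$ is attached to at most one source. We may also assume the conclusion of Lemma 3(b) for $Y=|h|$.

Fix $\phi\notin\bigcup_kI_k$. Let $S$ be the set of sources to which $\phi$ is attached under some weight, and put $n=|S|\le R$. If $n\le1$, the sum in (16) is at most $\gamma+3J\eta+o(1)$, which suffices.

In general, let $q_k$ be the sum of $p_i|h_i(\phi-\omega_k)|^2$ over the weights that attach $\phi$ to $k$. Each weight is used at most once. Applying Cauchy–Schwarz to the $J$ largest terms gives
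$$\sum_k|h(\phi-\omega_k)|\le\Big(\sum_{k\in S}q_k\Big)^{1/2}+3J\eta+o(1).$$
It remains to exclude the case $n\ge2$ and $\sum_kq_k\ge m\gamma'$. In that case, let $S'$ consist of the $\lceil n/m\rceil$ sources with the largest $q_k$. Then $\phi$ belongs to
$$\Phi=\Big\{\phi':\ \sum_ip_i\max_{k\in S'}|h_i(\phi'-\omega_k)|^2\ge\gamma'\Big\},$$
a set that depends only on the directions indexed by $S'$.

*Step 2: $\Phi$ is covered by $C$ intervals of length $2A/N$.* We use the averaging argument behind the Johnson bound in coding theory. Label each $\phi'\in\Phi$ by its maximizing indices $k(i)$ and by the values $h_i(\phi'-\omega_{k(i)})$, rounded to cells of diameter $(\sqrt{\gamma'}-\sqrt\gamma)/2$. There are at most $C$ labels.

Suppose that $\ell$ points with the same label are pairwise more than $A/N$ apart, and let $v$ be the average of their steering vectors. Then
$$\gamma+\frac1\ell\ge\|v\|^2\ge\sum_ip_i\|v\|_i^2\ge\sum_ip_i|\langle v,\chi_{\omega_{k(i)}}\rangle_i|^2\ge\Big(\frac{\sqrt{\gamma'}+\sqrt\gamma}2\Big)^2 .$$
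Hence $\ell\le C$. A maximal separated subset of $\Phi$ now gives the cover.

*Step 3: counting.* By Step 2, there are $C$ points such that all of $\Phi$ lies within $\eta/(2\pi N)$ of them. Each $h_i$ is $\pi N$-Lipschitz. By Parseval's identity, the set $\{|h_i|\ge\eta/2\}$ has measure at most $C/P$.

Consequently, given the directions in $S'$, each direction in $S\setminus S'$ must fall in a set of measure at most $C/P$. Summing over $S'\subset S$ bounds the probability of the remaining case by
$$\sum_{n=2}^RCK^nP^{-(n-\lceil n/m\rceil)}.$$
For $n\ge2$ we have $n-\lceil n/2\rceil\ge n/3$ and $n-\lceil n/3\rceil\ge n/2$. The sum is therefore $O(P^{-2\kappa})$, which proves (16).

*Step 4: interpolation.* Let $\bar s$ and $\varsigma^2$ be the mean and variance of $s$ on $\mathbb D$. The inequality $1-|h(\delta)|^2\le(\pi N\delta\varsigma)^2$ at $\delta=2A/N$ shows that $\varsigma\ge c$. Put $u=(s-\bar s)/\varsigma$. Then $1,u$ are orthonormal and $\|u\|_*\le C$.

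Assume the conclusions of Lemma 4(b). The Gram matrix of the $2K$ vectors $\chi_{\omega_k},u\chi_{\omega_k}$ is then $I+o(1)$ in both the $\ell_1$ and $\ell_2$ operator norms. Let $\boldsymbol b(v)$ list the inner products of $v$ with these vectors. Let $\boldsymbol c(v)$ list the coefficients of the orthogonal projection of $v$ onto their span, and let $\boldsymbol c^0(v)$ list only the coefficients of the $\chi_{\omega_k}$. Then
$$\|\boldsymbol c(v)-\boldsymbol b(v)\|_1\le o(1)\|\boldsymbol b(v)\|_1,\qquad\|\boldsymbol c(v)\|_1\le2\sqrt K\|v\|.\tag{17}$$

Define $Q(\phi)=N^2(\phi-\omega_k)^2$ on $I_k$ and $Q=1$ elsewhere. We claim that
$$\|\boldsymbol c^0(\chi_\phi)\|_1\le1-cQ(\phi).\tag{18}$$
Outside the main lobes, this follows from (16), (17) and the bound $\|\boldsymbol b(\chi_\phi)\|_1\le C$ from Lemma 4(b).

For $\phi=\omega_k+\delta\in I_k$, write $\chi_\delta=h(\delta)+\langle\chi_\delta,u\rangle u+v_\delta$. The remainder $v_\delta$ is orthogonal to $1$ and $u$, and (13) gives $\|v_\delta\|_*\le CQ(\phi)$. Hence $\|\boldsymbol b(\chi_{\omega_k}v_\delta)\|_1=o(1)Q(\phi)$. It follows that $\|\boldsymbol c^0(\chi_\phi)\|_1\le|h(\delta)|+o(1)Q(\phi)$, and Lemma 4(a) proves (18).

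Let $r=\hat\nu-\sum_k\alpha_k\chi_{\omega_k}$. By (17), $\|\boldsymbol c(r)\|_1\le4\epsilon\sqrt{K/P}$. We also have $\alpha=\int\boldsymbol c^0(\chi_\phi)\,d\nu-\boldsymbol c^0(r)$. Taking $\ell_1$ norms and using (18) and $\|\nu\|\le\|\alpha\|_1$, we obtain
$$\int Q\,d|\nu|\le C\epsilon\sqrt{K/P}.$$
This bounds the first and last terms of (15).

Finally, put $x_k=\nu(I_k)-\alpha_k$ and $x_k'=N\int_{I_k}(\phi-\omega_k)\,d\nu$. By (13), (17) and Lemma 4(b), the coefficients of $\sum_k\chi_{\omega_k}(x_k+j\pi x_k's)$ differ from $\boldsymbol c(r)$ by at most $C\int Q\,d|\nu|$ in $\ell_1$. These coefficients are $x_k+j\pi\bar sx_k'$ and $j\pi\varsigma x_k'$. Since $\varsigma\ge c$, the remaining terms of (15) are bounded as well. ∎

Recovery is thus exact when $\epsilon=0$. By Taylor expansion, (15) also bounds the interpolation error at every virtual sensor $0\le d<N$ by $C\epsilon\sqrt{K/P}$. The order of (15) cannot be improved, even with known directions: changing every amplitude by $\epsilon/\sqrt{KP}$ changes the data by only $(1+o(1))\epsilon$.

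## 6. Sharpness of the conditions

The next example uses a coprime array. Its ambiguity is a version of the switching rectangles of discrete tomography, and its geometry parallels Example 1.1 of [11].

**Theorem 3.** *For every $\gamma>1/2$ there are a constant $A$ and arbitrarily large arrays, with $N\le P^2$ and side lobe level at most $\gamma$, that have the following property. Let $K\to\infty$ with $K=o(\sqrt P)$, let all $\alpha_k=1$, and let $\epsilon=2\pi A\sqrt P/K$. Then, for any fixed $C$ and any estimator, the set of directions on which (15) holds for all permitted noise has measure at most $1/2+o(1)$.*

*Proof.* Fix an integer $A\ge2$ with $1/2+1/A<\gamma$. Let $N=AM(M+1)$, and let $\mathbb D$ consist of the multiples of $M$ or $M+1$ in $[0,N)$. Then $P=2AM$, and the two progressions share $A$ sensors.

If both $M\omega$ and $(M+1)\omega$ are at distance less than $1/(2M+1)$ from $2\mathbb Z$, then $|\omega|<2/(2M+1)$. This gives $M|\omega|<1$, and hence $|\omega|<1/(M(2M+1))\le A/N$. So outside the main lobe, one of the two geometric sums has modulus at most $2M+1$. There we have
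$$|H(\omega)|\le A(M+1)+(2M+1)+A\le\gamma P$$
for large $M$.

Given the directions, choose the pair $k<l$ whose difference is closest to $\frac2{M(M+1)}\mathbb Z$. This pair is almost surely unique. By the pigeonhole principle and the Chinese remainder theorem,
$$\omega_k-\omega_l=x+x'+e,\qquad x\in\tfrac2M\mathbb Z,\quad x'\in\tfrac2{M+1}\mathbb Z,\quad|e|\le\frac{2A}{KN}.$$
Replace $\omega_k$ by $\omega_k-x$ and $\omega_l$ by $\omega_l+x$. This map is an involution and a piecewise translation, so it preserves measure.

The replacement does not change the response at multiples of $M$. At multiples of $M+1$, the two new steering vectors equal $\chi_{\omega_l+e}$ and $\chi_{\omega_k-e}$. The responses therefore differ by at most $4\pi A/K$ at each sensor, and their midpoint is a permitted observation for both scenes.

Except with probability $O(K^2/M)=o(1)$, no difference of two original directions lies within $3A/N$ of $\frac2M\mathbb Z\cup\frac2{M+1}\mathbb Z$. Then $x\ne0$, and the main lobe around $\omega_k-x$ misses all the original main lobes. The right side of (15) tends to zero. So (15) assigns this lobe mass $o(1)$ in one scene and $1+o(1)$ in the other. An estimator can satisfy it for at most one of the two. ∎

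The same example shows that Corollary 1 needs distinct amplitude moduli, since the switched scene is admissible and has $K$ atoms.

*Some directions must be excluded.* For the nested array, put $x=2/(M+1)$ and $t=b/M$, where $b<1/2$ is a small positive constant. Compare amplitudes $(3,1,2)$ at $(0,t,x)$ with amplitudes $(4,1,1)$ at $(0,x,x+t)$. The masses agree, and the responses differ by $(1-\chi_x)(1-\chi_t)$. This difference is at most $2\pi b$ on the dense subarray and at most $4\pi/(M+1)$ on the sparse one. The second scene has no atom closer than $t$ to the source at $t$. Hence, at any fixed value of $P\rho$, the worst-case error for three sources is at least of order $1/P$.

*The exponent $1/2$ in Corollary 1 is optimal.* Take a uniform linear array with positive sources and $K/\sqrt P\to\infty$. With probability tending to one, two directions $\omega_k,\omega_l$ are $o(1/P)$ apart. Shift them by $\delta/\alpha_k$ and $-\delta/\alpha_l$, with $\delta$ sufficiently small. The response changes by $o(P\delta)$ per sensor, while the left side of (14) has order $(P\delta)^2$.

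## 7. Conclusions

The beampattern inequality of [1] extends to many sources on every array of polynomial aperture, provided that the directions are typical and the source strengths are distinct. When the side lobe level is a constant below one half, convex completion is stable for arbitrary amplitudes, and one half is the exact threshold for such a guarantee.

The results have three limitations. The proofs require very large $P$. When $\epsilon>a/2$, our guarantee for rank minimization uses a separate noise bound at one sensor to control the trace. We also do not know whether the exponent $1/3$ in Theorem 2 can be raised to $1/2$ for $1/3\le\gamma<1/2$.
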